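# Consistency of Poset Sequential Monte Carlo via First Moments

Claude

*Autonomous unpublished manuscript*

*Abstract.*—PosetSMC is a sequential Monte Carlo (SMC) method that estimates the marginal likelihood and posterior expectations of a phylogenetic model. We give a short, self-contained proof of its consistency. Besides the original structural assumptions, we require only that the intermediate targets have finite mass, a condition the original proof also uses. The marginal likelihood estimate, multiplied by an explicit constant, converges in $L^1$. The estimated posterior expectation of every integrable test function converges in probability. The first limit holds in $L^2$ when the weights are bounded, and the second when the test function is bounded. The proof iterates one inequality for the mean absolute error of the unnormalized estimator, and invokes no law of large numbers. Examples show that the finite mass condition and the constant cannot be omitted, and that convergence in $L^2$ can fail without further hypotheses. [Bayesian inference; consistency; sequential Monte Carlo.]

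A Monte Carlo method for Bayesian phylogenetics should return the right answer when given enough computation. For PosetSMC, which grows a population of forests one merger at a time, this guarantee is Proposition 4 of Bouchard-Côté et al. (2012). Proving it is harder than for ordinary importance sampling, because resampling makes the particles dependent and because neither the weights nor the test function need be bounded.

The original argument is a joint induction on the normalized particle measures and on ratios of normalizing constants. It treats the weights as bounded, sends the population sizes of different generations to infinity separately, and leaves the resulting interchange of limits to the reader. In this paper, we replace that argument by a single recursive inequality, which holds without a bound on the weights.

Earlier consistency proofs for SMC are mainly of two kinds. Those of the first kind bound a mean square error (Crisan and Doucet 2002; Del Moral 2004; Chopin and Papaspiliopoulos 2020). They are short when the weights and test functions are bounded, but otherwise need additional moments (Mbalawata and Särkkä 2014). This matters in phylogenetics, where weights need not be bounded (Wang et al. 2020). Proofs of the second kind obtain convergence in probability from integrability alone (Cappé et al. 2005; Douc and Moulines 2008; Rohrbach and Jack 2022; Yao and Paulin 2026). They have the generality needed here, but they rest on a weak law for triangular arrays, which must first be proved and whose hypotheses must then be checked at each generation.

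Our observation is that the general case becomes as easy as the bounded one if the error is measured in $L^1$ and before normalization. Unbiasedness then gives the exact expected contribution of the large weights, and what remains is an average of bounded, conditionally independent terms.

The ingredients are classical. The unnormalized estimator, its unbiasedness, and its decomposition into one-step errors are found in Del Moral (2004). Truncation is the usual route to the weak law. Chatterjee and Diaconis (2018) use it to bound the $L^1$ error of importance sampling, and Douc and Moulines (2008) use the same tail term as we do to verify their array conditions. Golowich et al. (2026) obtain SMC bounds of a similar shape, a square-root term plus tail masses, for the total variation distance between the target and the law of one output particle. What we contribute is the short route to consistency.

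The Background and Notation section fixes the setting. We then recall the algorithm and state the result in the Theoretical Guarantees section. The Examples section shows where the original statement needs correction, and the Discussion section compares our proof with earlier ones. The complete proof of consistency is in Appendix 1.

## Background and Notation

We keep the notation of Bouchard-Côté et al. (2012) where possible. For a measure $m$, we write $m(f)$ for the integral of $f$, $\|m\|$ for the total mass, and $\bar m=m/\|m\|$. All sets and maps are taken to be measurable, and $0\cdot\infty=0$.

The target $\pi$ is a finite, nonzero measure on a space $\mathcal T$ of trees, with density $\gamma$. The quantities of interest are the marginal likelihood $\|\pi\|$ and the posterior expectation $\bar\pi(\phi)$ of a *test function* $\phi$. We take $\phi$ to be real valued, since vectors can be handled one coordinate at a time.

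The trees lie in a larger space $\mathcal S$ of *partial states*, such as forests. This space is partitioned by *rank* into $\mathcal S_0=\{\perp\},\mathcal S_1,\dots,\mathcal S_R=\mathcal T$. Densities on $\mathcal S$ refer to a $\sigma$-finite measure $\mu$ with $\mu(\{\perp\})=1$. The *Hasse diagram* of a partial order $\prec$ is the undirected graph that joins $s$ and $s'$ when $s\prec s'$ and no state lies strictly between them.

## Poset SMC on Phylogenetic Trees

### Overview

The algorithm takes a proposal and an extension as inputs. The *proposal* assigns to each $s\in\mathcal S_{r-1}$ a probability distribution $\nu_s$ on $\mathcal S_r$ with density $q(s\to s')$. This means that $\nu_s$ is carried by the states $s'$ with $q(s\to s')>0$ and that, for all $F\ge0$,

$$\int_{\mathcal S_{r-1}}\int F(s,s')\,\nu_s(\mathrm ds')\,\mu(\mathrm ds)=\int_{\mathcal S_r}\sum_{s}F(s,s')\,q(s\to s')\,\mu(\mathrm ds').\tag{1}$$

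Equation (1) only records that $q$ and $\mu$ are expressed in the same coordinates. For forests, with counting measure on shapes and Lebesgue measure on heights or branch lengths, it is Tonelli's theorem.

**Assumption 1** There is a partial order $\prec$ on $\mathcal S$, with least element $\perp$, such that $s\prec s'$ exactly when $s'$ can be reached from $s$ by one or more moves of positive proposal density.

The *extension* is a density $\gamma_*:\mathcal S\to[0,\infty)$ that plays the role of $\gamma$ on partial states.

### Algorithm Description

Start with $K$ particles $s_{0,k}=\perp$, each of weight $w_{0,k}=1/K$, and write $\pi_{r,K}=\sum_{k=1}^K w_{r,k}\delta_{s_{r,k}}$. At iteration $r=1,\dots,R$, independently for each $k$, draw $\tilde s_{r-1,k}$ from $\bar\pi_{r-1,K}$, draw $s_{r,k}$ from $\nu_{\tilde s_{r-1,k}}$, and set

$$w_{r,k}=\frac{\gamma_*(s_{r,k})}{\gamma_*(\tilde s_{r-1,k})\,q(\tilde s_{r-1,k}\to s_{r,k})}.\tag{2}$$

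The outputs are $\bar\pi_{R,K}(\phi)$ and $Z_R$, where $Z_0=1$ and $Z_r=Z_{r-1}\|\pi_{r,K}\|/K$.

### Theoretical Guarantees

Like Assumption 1, the next two conditions are those of Bouchard-Côté et al. (2012).

**Assumption 2** The Hasse diagram of $(\mathcal S,\prec)$ is (a) connected and (b) acyclic.

**Assumption 3** We have (a) $\gamma_*>0$ on $\mathcal S$, and (b) $\gamma=C\gamma_*$ on $\mathcal T$ for some constant $C>0$.

Define the *intermediate targets* by

$$\pi_r(f)=\frac1{\gamma_*(\perp)}\int_{\mathcal S_r}f\,\gamma_*\,\mathrm d\mu,\tag{3}$$

and put $c=C\gamma_*(\perp)$. Then $\pi_0=\delta_\perp$ and $\pi_R=\pi/c$.

**Assumption 4** Each $\pi_r$ has finite mass.

The original proof uses Assumption 4 implicitly when it normalizes these measures. The assumption holds if $\gamma_*$ is bounded and $\mu$ is finite. It also holds if the weights are bounded, by Equation (6) below with $f=1$.

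We can now state the consistency theorem, which is proved in Appendix 1.

**Proposition 5** Under Assumptions 1–4, as $K\to\infty$,

$$Z_R=\frac1{K^R}\prod_{r=1}^R\|\pi_{r,K}\|\longrightarrow\frac{\|\pi\|}{c}\quad\text{in }L^1,\tag{4}$$

and, for every $\phi$ with $\bar\pi(|\phi|)<\infty$,

$$\bar\pi_{R,K}(\phi)\longrightarrow\bar\pi(\phi)\quad\text{in probability.}\tag{5}$$

The limit (4) also holds in $L^2$ if the weights are bounded by a constant. The limit (5) also holds in $L^2$ if $\phi$ is bounded.

This is Proposition 4 of Bouchard-Côté et al. (2012), without its hypothesis that $\gamma_*$ be bounded and with three points made precise. First, the original statement presumes the scaling $c=1$. Second, it leaves Assumption 4 unstated. Third, it names no mode of convergence, while its proof asserts convergence in $L^2$ throughout. The Examples section shows that the unqualified claim is false on each of these points.

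The original proof also mentions a rate. The following complement recovers that rate, for bounded test functions, and covers every case in which (4) holds in $L^2$. It follows from a known second moment formula, rederived in Appendix 2, and is not needed for Proposition 5.

**Proposition 6** Under Assumptions 1–4, suppose that $\mathbb E[Z_R^2]<\infty$ for some $K\ge2$, as is the case for bounded weights. Then the mean square error in (4) is $O(1/K)$, and so is that in (5) for each bounded $\phi$.

## Examples

The examples below use ultrametric trees. All of them satisfy Assumptions 1–3 with $\gamma_*$ bounded.

### Proposals

With two taxa, $R=1$ and a tree is determined by its height $t>0$. Let $\gamma_*(\perp)=1$ and $\gamma_*(t)=\gamma(t)=e^{-t}$, so that Assumption 4 holds and $c=1$.

If $q(\perp\to t)=2e^{-2t}$, the weight is $e^t/2$, whose second moment is $\int_0^\infty\frac12\,\mathrm dt=\infty$. Thus $Z_1$ has infinite variance for every $K$, and (4) fails in $L^2$.

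If $q(\perp\to t)=e^{-t}$, all weights equal one. The function $\phi(t)=e^{t/2}$ has $\bar\pi(\phi)=2$ and $\bar\pi(\phi^2)=\infty$. Its sample mean has infinite variance for every $K$, so (5) fails in $L^2$ even with bounded weights.

### Extensions

In the last example, change $\gamma_*(\perp)$ to $2$. Then $Z_1=1/2$ for every $K$, while $\|\pi\|=1$. The constant $c$ in (4) is therefore needed.

To see that bounded $\gamma_*$ cannot replace Assumption 4, take three taxa. The first move merges one of the three pairs at height $t>0$, with density $\frac16(1+t)^{-3/2}$. The second adds a height increment $u>0$, with density $e^{-u}$. Let $\gamma_*=1$ on ranks $0$ and $1$, and let $\gamma_*=\gamma=e^{-t-u}$ on trees.

A particle of rank one has weight $6(1+t)^{3/2}$. With probability $1-(1-K^{-3/4})^K\to1$, some particle has $1+t>K^{3/2}$, and hence weight above $6K^{9/4}$. The particles with $t\le3$ have total weight at most $48K$. On that event, the chance that any of them is resampled is at most

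$$K\cdot\frac{48K}{6K^{9/4}}=8K^{-1/4}.$$

The estimate of $\bar\pi(t\le3)=1-e^{-3}$ is thus zero with probability tending to one, and (5) fails even in probability.

## Discussion

The closest results of the same generality are those of Cappé et al. (2005) and Douc and Moulines (2008), who work with normalized particle measures. These measures are biased, so the contribution of large weights is controlled only in probability. A weak law for triangular arrays, with tightness and negligibility conditions, turns that control into convergence. Douc and Moulines apply it to proposal and resampling separately, carrying a condition on the largest weight through the induction.

Appendix 1 needs none of these steps. It treats resampling and proposal as one draw, computes the expected contribution of large weights exactly, and takes a ratio only at the end. Both limits come from the same induction.

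The choice of norm explains why no higher moments are required. The sampling error at iteration $r$ is multiplied by the random factor $Z_{r-1}$. A bound in $L^2$ involves the square of this factor, whose mean may be infinite. A bound in $L^1$ involves only its mean, which is $\|\pi_{r-1}\|$.

The proof uses two properties of resampling: the draws are conditionally independent, and their laws average to $\bar\pi_{r-1,K}$. Proposition 5 therefore also holds, under the same assumptions, with stratified resampling (Kitagawa 1996).

## Appendix 1

### Proof of Consistency

*Proof of Proposition 5.* Each move raises the rank by one. By Assumption 1, the edges of the Hasse diagram are therefore the moves of positive density, and every state is reached from $\perp$ by a path of such moves. By Assumption 2(b), this path is unique. So each $s'\ne\perp$ has exactly one $s$ with $q(s\to s')>0$, and the weight (2) is a function $w(s')\in(0,\infty)$ of the new state.

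For $f:\mathcal S_r\to[0,\infty]$, put $Qf(s)=\nu_s(wf)$. Take $F(s,s')=\gamma_*(s)w(s')f(s')$ in Equation (1). The sum on the right reduces to the single term $\gamma_*(s')f(s')$, so

$$\pi_{r-1}(Qf)=\pi_r(f).\tag{6}$$

Now let $\hat\pi_r=Z_r\bar\pi_{r,K}$. Then $\hat\pi_0=\pi_0$, and for $r\ge1$,

$$\hat\pi_r(f)=Z_{r-1}\cdot\frac1K\sum_{k=1}^K(wf)(s_{r,k}).\tag{7}$$

Conditionally on the first $r-1$ iterations, $Z_{r-1}$ is fixed, the $K$ summands are independent, and their average has mean $\bar\pi_{r-1,K}(Qf)$. Hence $\hat\pi_r(f)$ has conditional mean $\hat\pi_{r-1}(Qf)$. Iterating this fact and using Equation (6) gives

$$\mathbb E[\hat\pi_r(f)]=\pi_r(f),\qquad\text{and in particular}\qquad\mathbb E[Z_r]=\|\pi_r\|.\tag{8}$$

We show by induction on $r$ that $e_r(f)=\mathbb E|\hat\pi_r(f)-\pi_r(f)|$ tends to zero for every $f:\mathcal S_r\to[0,\infty]$ with $\pi_r(f)<\infty$. At rank zero there is no error. For $r\ge1$, split $f$ into $g=f\,1[wf\le K^{1/4}]$ and $h=f\,1[wf>K^{1/4}]$. By Equation (6),

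$$
\begin{aligned}
\hat\pi_r(f)-\pi_r(f)={}&\big[\hat\pi_r(g)-\hat\pi_{r-1}(Qg)\big]+\big[\hat\pi_r(h)-\hat\pi_{r-1}(Qh)\big]\\
&+\big[\hat\pi_{r-1}(Qf)-\pi_{r-1}(Qf)\big],
\end{aligned}
$$

where every term is integrable by Equations (6) and (8).

The first bracket has conditional mean zero. Since $0\le wg\le K^{1/4}$, Equation (7) bounds its conditional standard deviation, and hence its conditional mean absolute value, by $Z_{r-1}K^{1/4}/\sqrt K$. The second bracket is a difference of two nonnegative variables, each with mean $\pi_r(h)$. Therefore

$$e_r(f)\le\frac{\|\pi_{r-1}\|}{K^{1/4}}+2\,\pi_r\big(f\,1[wf>K^{1/4}]\big)+e_{r-1}(Qf).\tag{9}$$

As $K\to\infty$, the first term vanishes by Assumption 4 and the second by dominated convergence. The third vanishes by the induction hypothesis, because $\pi_{r-1}(Qf)=\pi_r(f)<\infty$. This completes the induction.

Finally, recall that $\pi_R=\pi/c$. Taking $f=1$ proves (4). Taking the positive and negative parts of $\phi$ gives $\hat\pi_R(\phi)\to\pi(\phi)/c$ in $L^1$. Since $\bar\pi_{R,K}(\phi)=\hat\pi_R(\phi)/Z_R$ and $\|\pi\|>0$, we obtain (5).

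If $w\le B$, then $Z_R\le B^R$, and if $|\phi|\le B$, then $|\bar\pi_{R,K}(\phi)|\le B$. In each case, bounded convergence gives the corresponding limit in $L^2$. □

## Appendix 2

### Mean Square Error

The expansion below is due to Cérou et al. (2011); see also Proposition 2.11 of Cérou et al. (2026).

*Proof of Proposition 6.* For $f,g:\mathcal S_r\to[0,\infty]$, let $m_r(f,g)=\mathbb E[\hat\pi_r(f)\hat\pi_r(g)]$. Multiply out the two sums given by Equation (7), and separate the $K$ diagonal terms from the others. Conditional independence gives

$$m_r(f,g)=\Big(1-\frac1K\Big)m_{r-1}(Qf,Qg)+\frac1K\,m_{r-1}\big(1,Q(wfg)\big).$$

Since $m_0(f,g)=f(\perp)g(\perp)$, iteration yields

$$\mathbb E[\hat\pi_R(f)^2]=\sum_{j=0}^R a_j(f)\,K^{-j}\Big(1-\frac1K\Big)^{R-j}.$$

The coefficients $a_j(f)\in[0,\infty]$ do not depend on $K$, and $a_0(f)=\pi_R(f)^2$ by Equation (6).

Let $0\le f\le1$, so that $\hat\pi_R(f)\le Z_R$. By hypothesis, the sum is finite for one $K\ge2$, so all its coefficients are finite. With Equation (8), this gives, for every $K$,

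$$\mathbb E\big[(\hat\pi_R(f)-\pi_R(f))^2\big]\le\frac1K\sum_{j=1}^R a_j(f).$$

The case $f=1$ is the rate in (4). For (5), an affine change reduces a bounded $\phi$ to the case $0\le\phi\le1$. Then

$$\|\pi_R\|\big(\bar\pi_{R,K}(\phi)-\bar\pi(\phi)\big)=\big(\hat\pi_R(\phi)-\pi_R(\phi)\big)-\bar\pi_{R,K}(\phi)\big(Z_R-\|\pi_R\|\big).$$

Both terms on the right have mean square $O(1/K)$, because $0\le\bar\pi_{R,K}(\phi)\le1$. □
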